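# A Direct Proof of the Convergence Rates for Function-on-Function Geometric Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Wan, Yu and Zhou (2026) give a convergence rate for a sieve estimator of conditional geometric quantiles in Hilbert spaces. This paper derives that rate from an exact formula for the Taylor remainder of the loss. After division by the squared parameter error, the remainders are equicontinuous in the observation, so the ordinary law of large numbers controls them all at once. No entropy bound, chaining, peeling or preliminary consistency proof is needed, and the sieve dimension drops out of the stochastic error. The argument extends to estimated bases and to the smoothed distributed estimator. We also identify integrability conditions that the original statements leave implicit.

*Key words and phrases:* Convergence rate, Distributed computation, Equicontinuity, Geometric quantile, Sieve estimation.

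## 1. Introduction

Geometric quantiles describe the position of a whole curve within a distribution of curves. Chowdhury and Chaudhuri (2019) estimated their conditional versions by kernel smoothing. Li et al. (2026) instead fit a structured operator on a sieve with truncation level $L(n)$. Their main result, Theorem 1, bounds the parameter error by $L(n)/\sqrt n$ plus the square root of an approximation error. Their Theorems 2 and 4 extend it to estimated bases and to distributed data.

The usual route to such a rate establishes consistency, bounds a localized empirical process by chaining, and peels the parameter space into shells (van der Vaart and Wellner, 1996, Section 3.4). Zekhnini et al. (2026) give a recent version for nonconvex losses. Vector contraction (Maurer, 2016) can replace chaining, but leaves a factor depending on the output dimension. Convexity gives shorter proofs (Hjort and Pollard, 1993), but nonlinear links destroy convexity. The proofs of Li et al. (2026) are in a supplement that we have not seen. Their covering-number assumptions and dimension factors point to the usual route.

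Our argument draws on three older ideas. Expansions of the norm are the standard tool for spatial medians (Bai et al., 1990; Möttönen et al., 2010). Pollard (1985) studied the empirical process of a normalized Taylor remainder. Ranga Rao (1962) obtained uniform laws of large numbers from equicontinuity in the observation. For the geometric median without covariates, dimension-free bounds and quadratic growth appear in Minsker and Strawn (2023).

### 1.1 The contributions

The first contribution is a short proof of the main theorem, with $L(n)/\sqrt n$ improved to $1/\sqrt n$. It occupies Sections S1 and S2. Its tools are Taylor's formula, the Arzelà–Ascoli theorem, the law of large numbers and Markov's inequality.

The second contribution is one perturbation inequality that gives both extensions, without an entropy assumption on the estimated bases.

Two qualifications should be stated at the outset. First, we make explicit some conventions that the original statements leave open. In the two extensions, we recover the printed rates when the inverse moments of the residual are bounded conditionally on the predictor, and we state the weaker joint moments actually used. Second, the curvature assumption of Li et al. (2026) is more restrictive than it appears; see Remark 1.

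### 1.2 Organization of the article

Section 2 sets out the model. Section 3 states the rates for known and estimated bases, Section 4 treats the distributed estimator, and Section 5 concludes. All proofs follow in the Supplementary Material.

## 2. Functional geometric quantile regression

### 2.1 Notation

Let $X$ and $Y$ take values in separable Hilbert spaces $\mathcal H_X$ and $\mathcal H_Y$. We identify vectors with their coordinates in orthonormal bases $\{\phi_j^{(X)}\}$ and $\{\phi_i^{(Y)}\}$. A parameter $\theta=(\theta_{ij})$ is a matrix, and $\|\theta\|$ is its $\ell^2$ norm. We write $P$ for expectation over one observation and $\mathbb P_n$ for the average over $n$ independent observations. For an operator $\mathcal O$, let $\|\mathcal O\|_{\mathcal X}=\sup_{\|x\|\le1}\|\mathcal O(x)\|$. Constants $C$ depend only on the model and the distribution.

### 2.2 Model and estimation

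Fix $\tau\in\mathcal H_Y$ with $\|\tau\|<1$, and let $\rho_\tau(z)=\|z\|+\langle\tau,z\rangle$. Given links $f_i$, put
$$F(a)=(f_i(a_i))_i,\qquad \mathcal O_\theta(x)=F(\theta x),\qquad m_\theta=\rho_\tau(Y-\mathcal O_\theta(X)),\qquad M(\theta)=Pm_\theta .$$
The model states that, for some $\theta^*\in\Theta$, the point $\mathcal O^*(X)=\mathcal O_{\theta^*}(X)$ minimizes $Q\mapsto\mathbb E[\rho_\tau(Y-Q)\mid X]$. The residual is $\varepsilon=Y-\mathcal O^*(X)$.

Let $\mathcal L_n$ be the space of matrices supported on $i\le L_Y(n)$, $j\le L_X(n)$, and let $\Pi$ be the orthogonal projection onto it. Each truncation level tends to the dimension of its space, and $L(n)$ is the larger of the two. The estimator $\hat\theta_n$ minimizes $\mathbb P_nm_\theta$ over $\Theta_n=\Theta\cap\mathcal L_n$. Set
$$\theta^\circ=\Pi\theta^*,\qquad b_n=\|\theta^\circ-\theta^*\|,\qquad \Delta_n=M(\theta^\circ)-M(\theta^*).$$

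Li et al. (2026) do not specify $\Theta$, and their Assumption A6 guarantees that the model is defined only on a ball. We take $\Theta$ to be bounded, with $\Pi\Theta\subset\Theta$. Like their notation, ours treats the sieve as part of the model, so that $f_i(0)=0$ for $i>L_Y(n)$. Section S5 covers general intercepts.

## 3. Asymptotic properties of the estimators

### 3.1 Known basis functions

The assumptions are numbered as in Li et al. (2026). Let $H=D^2m_{\theta^*}$.

- **A1.** For each $\delta>0$, $\inf\{M(\theta):\theta\in\Theta,\ \|\theta-\theta^*\|\ge\delta\}>M(\theta^*)$.
- **A2.** The expectation of $H$ exists, and for some $c_0>0$ and all large $n$, $PH[u,u]\ge c_0\|u\|^2$ for $u\in\mathcal L_n$.
- **A3.** $\mathbb E\|Y-\mathcal O(X)\|^{-1}<\infty$ whenever $\mathcal O(X)$ lies within a fixed distance of $\mathcal O^*(X)$.
- **A4.** Given $X$, the response is not concentrated on a line.
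- **A5.** The functions $f_i,f_i',f_i''$ are Lipschitz with constants $C_1,C_2,C_3$ that do not depend on $i$.
- **A6.** $\|\mathcal O_\theta(X)\|<\infty$ for $\theta$ in a ball about the origin.
- **A7.** $\mathbb E\|X\|^2<\infty$.

Existence of the expectation in A2 has its usual meaning, $P\|H\|<\infty$. Section S5 shows that the original theorem is false without this. We do not use A4, and we use A3 only at $\mathcal O^*$.

**Theorem 1.** *Under A1–A7,*
$$\|\hat\theta_n-\theta^*\|=O_p\Big(\sqrt{n^{-1}+\Delta_n}\Big).$$

This implies Theorem 1 of Li et al. (2026), which has $L(n)^2/n$ in place of $1/n$.

**Remark 1.** When $P\|H\|<\infty$, a fixed $c_0$ in A2 forces $\mathcal H_X$ to be finite-dimensional, although $\mathcal H_Y$ may be infinite-dimensional. This limitation belongs to the original assumption, and none of our rate proofs exploits it. Section S5 proves the claim and gives a version for infinite-dimensional predictors, with curvature decreasing in $n$.

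### 3.2 Estimated basis functions

For orthonormal estimates $\hat\phi_j^{(X)}$ and $\hat\phi_i^{(Y)}$, define
$$\hat{\mathcal O}_\theta(x)=\sum_{i\le L_Y}f_i\Big(\sum_{j\le L_X}\theta_{ij}\langle x,\hat\phi^{(X)}_j\rangle\Big)\hat\phi^{(Y)}_i,$$
$$\beta=\sum_{i\le L_Y}\|\hat\phi_i^{(Y)}-\phi_i^{(Y)}\|+\sum_{j\le L_X}\|\hat\phi_j^{(X)}-\phi_j^{(X)}\|.$$
Let $\hat{\hat\theta}_n$ minimize $\mathbb P_n\rho_\tau(Y-\hat{\mathcal O}_\theta(X))$ over $\Theta_n$. We use two further conditions.

- **A8.** $\mathbb E\beta\lesssim\alpha_n$, where $\alpha_n\to0$.
- **J.** $\mathbb E(\|X\|^2/\|\varepsilon\|)<\infty$.

Condition J is not listed by Li et al. (2026). It follows from A7 if the inverse moment in A3 is bounded conditionally on $X$. The analogous Assumption B-3 of Chowdhury and Chaudhuri (2019) is likewise conditional. In the linear model, J is already part of A2, because there $\|H\|=\|X\|^2/\|\varepsilon\|$.

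**Theorem 2.** *Under A1–A8 and J,*
$$\|\hat{\hat\theta}_n-\theta^*\|=O_p\Big(\sqrt{n^{-1}+\alpha_n^2+\Delta_n}\Big).$$

Theorem 2 of Li et al. (2026) has $L(n)^{2\mathcal V}/n$ in place of $1/n$, where $\mathcal V\ge1$ comes from their entropy assumption A9. Neither A9 nor their growth restriction on $L(n)$ is needed here.

## 4. Distributed estimation

### 4.1 The smoothed surrogate estimator

Suppose that $N$ observations are split among machines holding $n$ each. Here $\mathbb P_n$ refers to the first machine and $\mathbb P_N$ to all the data. The smoothed loss of Li et al. (2026) can be written as
$$\rho_{h,\tau}(z)=K_h(z)+\langle\tau,z\rangle,\qquad K_h(z)=\|z\|+\frac{(h-\|z\|)_+^3}{3h^2},\qquad h=h_n\to0.$$
We also set $K_0(z)=\|z\|$.

Build $\hat{\mathcal O}_\theta$ from the distributed basis estimates, and put $\tilde m_\theta=\rho_{h,\tau}(Y-\hat{\mathcal O}_\theta(X))$. Let $\bar\theta$ be the estimator of Subsection 3.2 computed on the first machine with these bases. Following the construction of Jordan et al. (2019), $\tilde\theta_n$ minimizes
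$$\mathbb P_n\tilde m_\theta-\langle\theta,(\mathbb P_n-\mathbb P_N)D\tilde m_{\bar\theta}\rangle$$
over $\Theta_n$. The fitted operator is $\tilde{\mathcal O}_n=\hat{\mathcal O}_{\tilde\theta_n}$.

### 4.2 Asymptotic properties

Let $\theta_n^*$ minimize $M_n(\theta)=P\rho_{h,\tau}(Y-\mathcal O_\theta(X))$ over $\Theta$, and define
$$\tilde\Delta_n=M_n(\Pi\theta_n^*)-M_n(\theta_n^*),\qquad \nu_n=\mathbb E\big[\|X\|\,\mathbb I\{\|\varepsilon\|\le h_n\}\big].$$

- **A10.** For some $p>2$, both $\mathbb E\|X\|^{3p}$ and $\mathbb E\|\varepsilon\|^{-p}$ are finite.
- **A11.** The distributed basis estimates satisfy $\mathbb E\beta\lesssim\kappa_n$, where $\kappa_n\to0$.

**Theorem 3.** *Assume A1–A7, A10, A11 and $\sqrt{L_Y(n)/n}+\kappa_n+\tilde\Delta_n^{1/2}=O(h_n)$. Then*
$$\|\tilde{\mathcal O}_n-\mathcal O^*\|_{\mathcal X}=O_p\bigg(\frac{\sqrt{L_Y(n)}}{nh_n}+\sqrt{N^{-1}+\kappa_n^2+\tilde\Delta_n}+\nu_n\bigg).$$

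The bandwidth conditions in Theorem 4 of Li et al. (2026) imply ours. If $\mathbb E(\|\varepsilon\|^{-p}\mid X)$ is bounded, or merely $\mathbb E(\|X\|\|\varepsilon\|^{-p})<\infty$, Markov's inequality gives $\nu_n=O(h_n^p)$. Their rate then follows, with smaller dimension factors.

From the marginal moments in A10 alone, Hölder's inequality gives only $\nu_n=O(h_n^{p-1/3})$. We do not claim the exponent $p$ in that case.

## 5. Conclusion

The three rates come from one uniform lower bound on the empirical Taylor remainder. The compactness needed for this bound is supplied by tightness of the data distribution, so the size of the sieve never enters it.

## Supplementary Material

### S1. An exact expansion of the loss

We regard an observation as a pair $(x,\varepsilon)$. By A3, its law is carried by $\{\varepsilon\ne0\}$. Put $s=\varepsilon/\|\varepsilon\|$ and $\psi=s+\tau$. The first-order condition for the conditional quantile is $\mathbb E(\psi\mid X)=0$. Write
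$$\rho_\tau(\varepsilon-d)-\rho_\tau(\varepsilon)=-\langle\psi,d\rangle+R(d),\qquad R(d)=\|\varepsilon-d\|-\|\varepsilon\|+\langle s,d\rangle .$$
Substituting $2\langle\varepsilon,d\rangle=\|\varepsilon\|^2+\|d\|^2-\|\varepsilon-d\|^2$ gives $2\|\varepsilon\|R(d)=\|d\|^2-(\|\varepsilon\|-\|\varepsilon-d\|)^2$. Hence
$$R(d)=\frac{\|d\|^2-\langle v,d\rangle^2}{2\|\varepsilon\|},\qquad v=\frac{2\varepsilon-d}{\|\varepsilon\|+\|\varepsilon-d\|},\qquad\|v\|\le1.\tag{1}$$

By A6, $F(0)\in\ell^2$. The coordinatewise product of two vectors has norm at most the product of their norms. Thus A5 makes $F$ twice Fréchet differentiable, with $F,F',F''$ Lipschitz with constants $C_1,C_2,C_3$.

For $\theta\ne\theta^*$, set
$$u=\theta-\theta^*,\qquad \omega=u/\|u\|,\qquad d_\theta=F(\theta x)-F(\theta^*x),\qquad Ju=F'(\theta^*x)ux .$$
Taylor's formula gives $d_\theta=\|u\|a_\theta=Ju+\|u\|^2k_\theta$, where
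$$a_\theta=\int_0^1F'(\theta^*x+tux)\,\omega x\,dt,\qquad k_\theta=\int_0^1(1-t)F''(\theta^*x+tux)[\omega x,\omega x]\,dt .$$
Define the score $g$ by $\langle g,u\rangle=-\langle\psi,Ju\rangle$. Then (1), with $v$ evaluated at $d_\theta$, yields
$$m_\theta-m_{\theta^*}=\langle g,u\rangle+\|u\|^2q_\theta,\qquad q_\theta=\frac{\|a_\theta\|^2-\langle v,a_\theta\rangle^2}{2\|\varepsilon\|}-\langle\psi,k_\theta\rangle .\tag{2}$$
Terms carrying a factor $\|u\|$ are read as zero at $\theta^*$. Since $\|\psi\|\le2$ and $\rho_\tau$ is 2-Lipschitz,
$$Pg=0,\qquad\|g\|\le2C_1\|x\|,\qquad q_\theta\ge-C_2\|x\|^2,\qquad|q_\theta|\le4C_1\|x\|/\|u\|.\tag{3}$$

### S2. Proof of Theorem 1

For a compact set $S\subset\{\varepsilon\ne0\}$, let $q^S_\theta$ equal $q_\theta$ on $S$ and $-C_2\|x\|^2$ off $S$. By (3), $q_\theta^S\le q_\theta$, and $q_\theta^S$ increases with $S$.

**Lemma 1.** *There are a compact $S$ and a constant $c>0$ such that $\inf_\theta Pq^S_\theta\ge2c$ and, with probability tending to one, $\inf_\theta\mathbb P_nq_\theta^S\ge c$. Both infima are over $\Theta\setminus\{\theta^*\}$.*

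*Proof. Step 1: a uniform law for every $S$.* On $S$, both $\|x\|$ and $1/\|\varepsilon\|$ are bounded. Because $\Theta$ is bounded, $d_\theta$, $a_\theta$ and $k_\theta$ are bounded and Lipschitz in $(x,\varepsilon)$ on $S$, uniformly in $\theta$. The same holds for $s$ and $v$, whose denominators are at least $\|\varepsilon\|$. By (2), it holds for $q_\theta$.

By the Arzelà–Ascoli theorem, finitely many of the $q_\theta$ approximate all the others uniformly on $S$, to any given accuracy. Off $S$, the $q_\theta^S$ all equal one integrable function. The law of large numbers for the finite family therefore gives $\sup_\theta|(\mathbb P_n-P)q_\theta^S|\to0$ almost surely.

*Step 2: the choice of $S$.* Since $\bigcup_n\mathcal L_n$ is dense and $P\|H\|<\infty$, A2 gives $PH[\omega,\omega]\ge c_0$ for every unit $\omega$. By tightness, choose a compact $S_0\subset\{\varepsilon\neq0\}$ with
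$$P\big[(\tfrac12\|H\|+C_2\|x\|^2)\,\mathbb I_{S_0^c}\big]\le c_0/8 .$$
By Taylor's theorem, $\sup_{0<\|u\|\le\delta}|q_\theta-\frac12H[\omega,\omega]|$ tends to zero pointwise as $\delta\to0$. It is bounded on $S_0$, so its integral over $S_0$ is at most $c_0/8$ for some $\delta=\delta_0$. Hence $Pq_\theta^S\ge c_0/4$ whenever $\|u\|\le\delta_0$ and $S\supset S_0$.

For $\|u\|>\delta_0$, A1 and the boundedness of $\Theta$ give
$$Pq_\theta=\frac{M(\theta)-M(\theta^*)}{\|u\|^2}\ge c_1>0 .$$
By (3), these $q_\theta$ share the integrable bound $4C_1\|x\|/\delta_0$. A large enough $S\supset S_0$ therefore gives $Pq_\theta^S\ge c_1/2$ for all of them. Take $2c=\min(c_0/4,c_1/2)$. ∎

*Proof of Theorem 1.* Let $\delta=\|\hat\theta_n-\theta^*\|$ and $r=b_n^2q_{\theta^\circ}$. Since $\theta^\circ$ is an orthogonal projection, $\|\hat\theta_n-\theta^\circ\|\le\delta$. Insert (2) into $\mathbb P_nm_{\hat\theta_n}\le\mathbb P_nm_{\theta^\circ}$. By Lemma 1, with probability tending to one,
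$$c\,\delta^2\le\|\mathbb P_ng\|\,\delta+\mathbb P_nr .$$
By (3), $\mathbb E\|\mathbb P_ng\|^2\le C/n$. Moreover,
$$Pr=\Delta_n\ge2cb_n^2,\tag{4}$$
and $r\ge-C_2b_n^2\|x\|^2$, so $P|r|\le C\Delta_n$. Markov's inequality now gives $c\delta^2\le O_p(n^{-1/2})\,\delta+O_p(\Delta_n)$, which proves the theorem. ∎

### S3. A perturbation inequality and the proof of Theorem 2

Let $\chi=1+\|x\|$ and $W=\chi^2(1+1/\|\varepsilon\|)$. Under A3, A7 and J, we have $PW<\infty$. For $0\le h\le1$, define $\psi_h$, $g_h$ and $R_h$ by
$$\psi_h=\nabla K_h(\varepsilon)+\tau,\qquad\langle g_h,u\rangle=-\langle\psi_h,Ju\rangle,$$
$$\rho_{h,\tau}(\varepsilon-d)-\rho_{h,\tau}(\varepsilon)=-\langle\psi_h,d\rangle+R_h(d).$$
At $h=0$, the upper bound in the next lemma is the majorization behind the algorithm of Weiszfeld (1937).

**Lemma 2.** *We have $\|\psi_h\|\le2$ and $0\le R_h(d)\le\|d\|^2/(2\|\varepsilon\|)$. If $\|\varepsilon\|>h$, then $\psi_h=\psi$ and*
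$$R_h(d+e)\ge R(d)-2\|d\|\|e\|/\|\varepsilon\| .$$

*Proof.* Write $K_h(z)=\ell(\|z\|)$. Then $\ell'(t)=1-(1-t/h)_+^2$, read as $1$ when $h=0$. This derivative is nondecreasing with values in $[0,1]$, so $K_h$ is convex and 1-Lipschitz. Also $\ell'(t)/t$ is nonincreasing, so $K_h$ is a concave function of $\|z\|^2$. Its tangent at $\|\varepsilon\|^2$ gives $R_h(d)\le\ell'(\|\varepsilon\|)\|d\|^2/(2\|\varepsilon\|)$.

If $\|\varepsilon\|>h$, then $K_h$ equals the norm near $\varepsilon$ and dominates it everywhere, so $R_h\ge R$. The convex function $R$ has subgradient $s-s'$ at $d$, where $s'$ is the direction of $\varepsilon-d$ (zero if $d=\varepsilon$). Finally,
$$\|\varepsilon\|(s-s')=d+(\|\varepsilon-d\|-\|\varepsilon\|)s'$$
has norm at most $2\|d\|$. ∎

**Proposition 1.** *Assume A1–A7 and J, and let $h\to0$, with $h=0$ allowed. Let the orthonormal basis estimates and $\zeta\in\mathcal L_n$ be arbitrary random elements. If $\check\theta$ minimizes $\mathbb P_n\rho_{h,\tau}(Y-\hat{\mathcal O}_\theta(X))-\langle\zeta,\theta\rangle$ over $\Theta_n$, then*
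$$\|\check\theta-\theta^*\|+\|\hat{\mathcal O}_{\check\theta}-\mathcal O^*\|_{\mathcal X}\le O_p(1)\big(\|\Pi\,\mathbb P_ng_h-\zeta\|+\beta+b_n\big).$$

*Proof.* Write $\hat{\mathcal O}_\theta(x)=VF(\theta Ux)$, where $Ux=(\langle x,\hat\phi_j^{(X)}\rangle)_{j\le L_X}$ and $Va=\sum_{i\le L_Y}a_i\hat\phi_i^{(Y)}$. Its derivative in a direction $w\in\mathcal L_n$ is $VF'(\theta Ux)wUx$. The contractions $U$ and $V$ lie within $\beta$, in operator norm, of their counterparts for the true bases. Replacing them one at a time shows that $e_\theta=\hat{\mathcal O}_\theta(x)-\mathcal O_\theta(x)$ satisfies
$$\|e_\theta\|\le C\beta\chi,\qquad\|D_\theta e_\theta\|\le C\beta\chi^2\tag{5}$$
on the convex hull of $\Theta_n$. In particular, $\|\hat{\mathcal O}_\theta-\mathcal O^*\|_{\mathcal X}\le C(\|u\|+\beta)$. It therefore suffices to bound $\delta=\|\check\theta-\theta^*\|$.

The expansion (2) becomes
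$$\rho_{h,\tau}(\varepsilon-d_\theta-e_\theta)-\rho_{h,\tau}(\varepsilon)=\langle g_h,u\rangle-\langle\psi_h,e_\theta\rangle+r_\theta,$$
where $r_\theta=R_h(d_\theta+e_\theta)-\|u\|^2\langle\psi_h,k_\theta\rangle$. Once $h<\min_S\|\varepsilon\|$, Lemma 2 gives
$$\|u\|^2q_\theta^S-C\beta\|u\|\le r_\theta\le CW(\|u\|+\beta)^2.\tag{6}$$
For the lower bound, use the last assertion of the lemma on $S$, and $R_h\ge0$ off $S$.

Now compare the criterion at $\check\theta$ and $\theta^\circ$. By (5), $\|e_{\check\theta}-e_{\theta^\circ}\|\le C\beta\chi^2\delta$. Together with (6) and Lemma 1, this gives, with probability tending to one,
$$c\,\delta^2\le\|\Pi\,\mathbb P_ng_h-\zeta\|\,\delta+C(\mathbb P_nW)\{\beta\delta+(b_n+\beta)^2\}.$$
Since $\mathbb P_nW=O_p(1)$, solving for $\delta$ completes the proof. ∎

*Proof of Theorem 2.* Apply Proposition 1 with $h=0$ and $\zeta=0$. Then use $\|\mathbb P_ng\|=O_p(n^{-1/2})$, $\beta=O_p(\alpha_n)$ and (4). ∎

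### S4. Proof of Theorem 3

By A10 and the Cauchy–Schwarz inequality, $P(\chi W)<\infty$, so J holds. Put $\eta_n=\kappa_n+\tilde\Delta_n^{1/2}+\nu_n$. Since $\nu_n=O(h^{p-1/3})$, we have $\eta_n=O(h)$.

*Step 1: approximation error.* The scores $g_h$ and $g$ agree when $\|\varepsilon\|>h$, so $\|Pg_h\|\le C\nu_n$. Let $t=\|\Pi\theta_n^*-\theta^*\|$, which is at least $b_n$. Integrating the lower bound in (6) for the true bases gives
$$\tilde\Delta_n\ge M_n(\Pi\theta_n^*)-M_n(\theta^*)\ge2ct^2-C\nu_nt .$$
Hence $b_n\le t\le C\eta_n$. Write $\bar u=\bar\theta-\theta^*$. Proposition 1 applied to $\bar\theta$ now yields
$$\gamma:=\|\bar u\|+\beta=O_p(n^{-1/2}+\eta_n).\tag{7}$$

*Step 2: linearization of the gradient.* At $z=ty$ with $t>0$ and $\|y\|=1$,
$$\nabla^2K_h(z)=\begin{cases}2I/h-t(I+y\otimes y)/h^2,&t\le h,\\ (I-y\otimes y)/t,&t\ge h.\end{cases}$$
This is continuous, including at the origin. Its norm is at most $2/\max(t,h)$, and its local Lipschitz constant is at most $C/\max(t,h)^2$. With $\sigma=\max(\|\varepsilon\|,h)$, it follows that
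$$\|\nabla K_h(\varepsilon-d)-\nabla K_h(\varepsilon)+\nabla^2K_h(\varepsilon)d\|\le\frac{C\|d\|^2}{\sigma^2}\le\frac{C\|d\|^2}{h\|\varepsilon\|}.\tag{8}$$
For $\|d\|\le\sigma/2$, this is Taylor's formula. Otherwise the left side is at most $2+2\|d\|/\sigma\le12\|d\|^2/\sigma^2$.

Take $d=d_{\bar\theta}+e_{\bar\theta}$. By (5), $\|d\|\le C\chi\gamma$ and $\|d-J\bar u\|\le C\chi^2(\gamma^2+\beta)$. For a unit $w\in\mathcal L_n$, the chain rule gives $\langle D\tilde m_{\bar\theta},w\rangle=-\langle\Phi,\Lambda\rangle$, where, by (8) and (5),
$$\begin{aligned}\Phi&=\nabla K_h(\varepsilon-d)+\tau=\psi_h-\nabla^2K_h(\varepsilon)J\bar u+O\{W(\gamma^2/h+\beta)\},\\ \Lambda&=D_\theta\hat{\mathcal O}_{\bar\theta}(x)[w]=Jw+F''(\theta^*x)[\bar ux,wx]+O\{\chi^3(\gamma^2+\beta)\}.\end{aligned}$$
Use the expansion of $\Phi$ against $Jw$. Against the other two terms of $\Lambda$, use $\|\Phi-\psi_h\|\le C\chi\gamma/h$ and $\|\Phi\|\le2$, respectively. This gives
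$$D\tilde m_{\bar\theta}=\Pi g_h+\Pi H_h\bar u+O\{\chi W(\gamma^2/h+\beta)\},\tag{9}$$
where
$$\langle H_hu,w\rangle=\langle\nabla^2K_h(\varepsilon)Ju,Jw\rangle-\langle\psi_h,F''(\theta^*x)[ux,wx]\rangle .$$

*Step 3: cancellation of the local score.* This step follows Jordan et al. (2019). With $\zeta=(\mathbb P_n-\mathbb P_N)D\tilde m_{\bar\theta}$, equation (9) gives
$$\Pi\,\mathbb P_ng_h-\zeta=\Pi\,\mathbb P_Ng_h-\{(\mathbb P_n-\mathbb P_N)\Pi H_h\}\bar u+O_p(1)(\gamma^2/h+\beta).$$
The first term is $O_p(N^{-1/2}+\nu_n)$.

The operator $\Pi H_h$ is a function of a single observation and has norm at most $C\|x\|^2/h$. Its rank is at most $L_Y$, because $w\in\mathcal L_n$ enters only through $wx\in\mathbb R^{L_Y}$. Computing variances in Hilbert–Schmidt norm gives
$$\|(\mathbb P_n-\mathbb P_N)\Pi H_h\|=O_p\big(h^{-1}\sqrt{L_Y/n}\big).$$
By (7) and $\sqrt{L_Y/n}+\eta_n=O(h)$,
$$h^{-1}\big(\sqrt{L_Y/n}+\gamma\big)\gamma=O_p\big(\sqrt{L_Y}/(nh)+\eta_n\big).$$
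Thus $\|\Pi\,\mathbb P_ng_h-\zeta\|=O_p(\sqrt{L_Y}/(nh)+N^{-1/2}+\eta_n)$, and Proposition 1 completes the proof. ∎

### S5. The scope of the assumptions

Nothing in this section is used in the preceding proofs.

**Uniform curvature.** Let $E_j$ be the matrix with a single 1 in position $(1,j)$. Then $H[E_j,E_j]$ equals $x_j^2$ times a factor that does not depend on $j$. If $\dim\mathcal H_X=\infty$ and $P\|H\|<\infty$, dominated convergence gives $PH[E_j,E_j]\to0$, contradicting A2. Since $\|H\|\le CW$, this applies in particular under A10. The hypotheses of Theorem 4 of Li et al. (2026) therefore cannot hold with $L_X(n)\to\infty$.

Our method still applies when the curvature decreases. Drop A1 and A2, and keep the other assumptions of Theorem 2. Since $|q_\theta|\le CW$, letting $S$ grow in Step 1 of Lemma 1 shows that
$$\xi_n=\sup_\theta|(\mathbb P_n-P)q_\theta|\to0\quad\text{almost surely.}$$
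This quantity does not depend on the sieve. For $h=0$, Lemma 2 gives $r_\theta\ge\|u\|^2q_\theta-CW\beta\|u\|$ everywhere. Suppose that $M(\theta)-M(\theta^*)\ge c_n\|u\|^2$ on $\Theta_n$, with $0<c_n\le1$ and $\xi_n=o_p(c_n)$. The proof of Proposition 1 then gives
$$\|\hat{\hat\theta}_n-\theta^*\|=O_p\{(n^{-1/2}+\alpha_n+b_n)/c_n\}.$$

**Integrability of the Hessian cannot be dropped.** Take both spaces equal to $\ell^2$ with unit vectors $\mathbf e_j$, identity links and $\tau=0$. Let $\mathbb P(T=j)=2^{-j}$ for $j\ge1$, and let $Z$ be an independent standard normal vector in the first two coordinates. Set
$$X=T\mathbf e_T,\qquad\varepsilon=T^22^{-T}Z .$$
Let $\Theta$ consist of the matrices whose $j$th column has norm at most $2/j$ for every $j$. Let the $j$th column of $\theta^*$ be $\mathbf e_1/j$.

Assumptions A4–A7 are immediate. A3 holds because $\sum j^{-2}<\infty$ and $\sup_y\mathbb E\|Z-y\|^{-1}<\infty$. A1 holds because the risk is a sum over columns, each summand has a well-separated minimum, and the column tails are uniformly small on $\Theta$. Direct calculation gives
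$$PH[u,u]\ge\tfrac12\mathbb E\|Z\|^{-1}\,\|u\|^2,\qquad P\|H\|=\infty .$$
With both truncation levels equal to $L=\lceil\log_2n\rceil$, we have $\Delta_n\le2^{-L}\le1/n$. The original rate would be $O_p(\log n/\sqrt n)$, yet $\|\hat\theta_n-\theta^*\|\ge b_n\ge(L+1)^{-1/2}$.

**General intercepts.** Suppose that the fitted operator omits a tail of $F(0)$ with norm $t_n=(\sum_{i>L_Y}f_i(0)^2)^{1/2}$. This adds a constant vector to $e_\theta$, so Proposition 1 holds with $\beta+t_n$ in place of $\beta$. Theorem 3 holds with $\kappa_n+t_n$ in place of $\kappa_n$. The extra term is unavoidable there, since $\tilde\Delta_n$ uses the full sum, whereas the operator error with true bases is at least $t_n$.

For Theorems 1 and 2, compute $\Delta_n$ with the truncated sum, as Li et al. (2026) do. With the true bases and $h=0$, (6) gives
$$\Delta_n=Pr_{\theta^\circ}=PR(d^\circ)\ge2cb_n^2-Ct_nb_n,\qquad d^\circ=d_{\theta^\circ}+e_{\theta^\circ}.\tag{10}$$
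Proposition 1 needs J only to bound $\mathbb P_nr_{\theta^\circ}$. For the true bases, Markov's inequality bounds this by $O_p(\Delta_n+b_n^2)$ without J. Both theorems therefore remain unchanged if $\delta_n:=b_n+t_n=O(\Delta_n^{1/2})$. We show that this holds unless $\langle w,X\rangle=1$ almost surely for some $w$. In particular, it holds for centered $X$.

Suppose that $\Delta_n/\delta_n^2\to0$ along a subsequence. By (10), we may assume $t_n/\delta_n\to\lambda>0$. Since $\|d^\circ\|\le C\chi\delta_n$, we have $v\to s$ in (1). Hence the component of $d^\circ/\delta_n$ orthogonal to $s$ tends to zero in probability. The unit vectors $y_n$ along the omitted tail tend weakly to zero, so $\langle d^\circ,y_n\rangle/\delta_n\to0$ in probability. On the other hand, Taylor's formula gives
$$-\langle d^\circ,y_n\rangle=\langle F(\theta^*x),y_n\rangle=t_n+\delta_n\langle w_n,x\rangle+O(b_n^2\|x\|^2),\qquad\|w_n\|\le C_1 .$$
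A weak limit point $w$ of $(w_n)$ then satisfies $\langle w,X\rangle=-\lambda$ almost surely, which is the excluded case.

In that case the original rate can fail. For $X\equiv1$, $f_i(a)=a+1/i$ and $\theta_i^*=-1/i$, we have $\Delta_n=0$ while $b_n^2\ge1/(L_Y+1)$.
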